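# A Short Proof of the Uniform Approximation for Spectral Ranking based on General Multiway Comparisons

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of the main theorem of Fan, Lou, Wang and Yu: the error of the spectral ranking estimator equals an explicit linear statistic, up to a remainder that is uniformly negligible. We substitute the linear approximation into the stationarity equation and bound the residual by Bernstein's inequality. A deterministic lemma, based on positivity of the Markov semigroup, turns this residual bound into an entrywise error bound. No leave-one-out chain or eigenvector perturbation theorem is needed. One argument covers both fixed comparison graphs and the Plackett-Luce model on sparse random graphs, and it replaces a factor $\sqrt n$ in the fixed-graph condition by a power of $\log n$. The convergence rate and asymptotic normality follow.

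## 1 Introduction

Rankings of products, sports teams and journals are often computed from comparisons among a few items at a time. In the choice model of Luce (1959), each of $n$ items has an unknown score $\theta_i^*$ and is selected from an offered set with probability proportional to $e^{\theta_i^*}$. Pairwise choices give the Bradley-Terry-Luce (BTL) model, and successive choices give the Plackett-Luce (PL) model. The spectral method estimates the scores from the stationary distribution of a Markov chain that moves from losers to winners.

Fan, Lou, Wang and Yu (2026), henceforth FLWY, developed ranking inference for this estimator $\tilde\theta$. Their theory rests on their Theorem 4.1, which states that with probability $1-o(1)$,
$$
\|\tilde\theta-\theta^*-J^*\|_\infty=o\big(1/\sqrt{n^\dagger}\big). \tag{1.1}
$$
Here $J_i^*$ is an explicit sum of independent variables, and $n^\dagger$ is the largest number of comparisons involving one item. We give a simpler proof of (1.1) under weaker assumptions.

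### 1.1 Related literature

Negahban, Oh and Shah (2012) introduced the spectral method for pairwise data, and Maystre and Grossglauser (2015) studied its multiway version. On Erdős-Rényi graphs, Chen, Fan, Ma and Wang (2019) obtained the optimal entrywise rate, and Gao, Shen and Zhang (2023) obtained a first-order expansion. Both use leave-one-out analysis. FLWY built on these two papers, and theirs is the only proof of (1.1) that we know.

On irregular pairwise designs, Lee, Makur and Singh (2026) and Yang and Ma (2026) proved entrywise rates for the spectral method. These results bound the size of the error, whereas (1.1) identifies its leading term. For likelihood methods on deterministic graphs, asymptotic normality was proved by Han and Xu (2023) in the PL model and by Han, Luo and Xu (2026) in the BTL model. The latter paper is close to ours in strategy. It analyzes the maximum likelihood estimator around a one-step approximation, and controls the remainder by a level-set estimate of order $\log n$ divided by the spectral gap.

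Finally, our deterministic lemma adapts a known device: let a chain run for about its mixing time, and bound the accumulated drift and the remaining distance separately. The device appears in perturbation bounds for Markov chains (Mitrophanov, 2003) and in $\ell_1$ bounds for Green's functions of expanders (Schild, Rao and Srivastava, 2017; Li and Sachdeva, 2022). We prove the version we need, for relative entrywise errors of a nonreversible chain.

### 1.2 Motivations and Contributions

#### 1.2.1 Comparison graph

Let $n^\ddagger$ be the largest number of comparisons involving one pair of items. For bounded scores on a fixed graph, FLWY require $n^\dagger\gg n^\ddagger\sqrt{n\log n}$. They reach sparser designs by a second argument that uses the randomness of the graph. Under the same spectral gap condition, our proof needs only $n^\dagger\gg(n^\ddagger+\log n)\log^3n$, so the second argument becomes unnecessary.

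**Example 1.** Suppose the scores are bounded. Compare each edge of a fixed $k$-regular graph once, where the graph has Laplacian spectral gap of order $k$. Then $n^\dagger=k$ and $n^\ddagger=1$. FLWY obtain (1.1) for $k\gg\sqrt{n\log n}$, and we obtain it for $k\gg\log^4n$.

#### 1.2.2 Theoretical contributions

The original proof approximates each stationary probability by a ratio of random sums, and compares these ratios with those of leave-one-out transition matrices. It then bounds the mean and the $\ell_2$ norm of the error, and returns to $\ell_\infty$ by Cauchy-Schwarz, which costs the factor $\sqrt n$. For sparse random graphs it also uses leave-one-out stationary distributions and the eigenvector perturbation theorem of Chen et al. (2019).

Our proof has two ingredients. Lemma 1 says that a positive vector that nearly solves the stationarity equation is entrywise close to an exact solution. Lemma 2 says that $\mathbf 1+J^*$ is such a vector. In Lemma 2 we keep one idea from Gao et al. (2023) and FLWY, namely separating the comparisons that contain a given item from the rest. Here it is applied only to a linear statistic.

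### 1.3 Roadmap and notations

Section 2 defines the model and the estimator. Section 3 derives the identities behind the proof, Section 4 states the results, and Section 5 concludes. The appendix contains the proofs.

We write $[n]=\{1,\dots,n\}$ and let $n\to\infty$. The all-ones vector is $\mathbf 1$, and $\|\cdot\|$ is the spectral norm. Absolute values and inequalities of vectors are entrywise. For any square matrix $X$,
$$
\lambda_{\min,\perp}(X)=\min\{z^\top Xz:\ \|z\|_2=1,\ z\perp\mathbf 1\}.
$$
"With high probability" (w.h.p.) means with probability $1-O(n^{-\zeta})$ for any prescribed $\zeta>0$. Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $\zeta$, the maximal comparison size $M$, the bounds on the weight $f$, and the constants in the assumptions. They do not depend on the score range $\bar\kappa$.

## 2 Multiway Comparison Model and Spectral Ranking

### 2.1 Discrete choice model

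The scores satisfy $\mathbf 1^\top\theta^*=0$ and $\max_i\theta_i^*-\min_i\theta_i^*\le\bar\kappa$. FLWY take $\bar\kappa$ to be constant but display its effect. We allow it to grow with $n$.

The comparison graph is a list of sets $A_l\subseteq[n]$, $l\in\mathcal D$, with $2\le|A_l|\le M$ for a constant $M$. Repetitions are allowed. If the graph is random, we condition on it.

Comparison $l$ has a prescribed number of *stages*, between $1$ and $|A_l|-1$. It starts from $B=A_l$. At each stage a winner $c\in B$ is drawn with probability proportional to $e^{\theta_c^*}$ and is then removed from $B$. Different comparisons are independent. One stage gives the fixed-graph model of FLWY, and $|A_l|-1$ stages give their PL model with multi-level breaking.

We write $\sum_{(B,c)}$ for the sum over all stages of all comparisons, and set
$$
n_{ij}=\#\{l:i,j\in A_l\},\qquad n^\ddagger=\max_{i\ne j}n_{ij},\qquad n^\dagger=\max_i\#\{l:i\in A_l\}.
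$$
Counting gives
$$
\sum_{j\ne i}n_{ij}\le Mn^\dagger,\qquad n^\dagger\le nn^\ddagger,\qquad|\mathcal D|\le n^2n^\ddagger. \tag{2.1}
$$

### 2.2 Spectral ranking

As in FLWY, let $f$ be a deterministic weight on sets, bounded above and below by positive constants. Define
$$
P_{ij}=\frac1d\sum_{(B,c)}\frac{1(i\in B,\ c=j)}{f(B)}\quad(i\ne j),\qquad P_{ii}=1-\sum_{j\ne i}P_{ij},
$$
where $d$ is large enough that $P$ is stochastic. If $P$ has a unique stationary distribution $\hat\pi$, and $\hat\pi$ is positive, the spectral estimator is
$$
\tilde\theta_i=\log\hat\pi_i-\frac1n\sum_k\log\hat\pi_k .
$$
The linear term in (1.1) is
$$
J_i^*=\frac1{\tau_i}\sum_{j\ne i}\big(P_{ji}e^{\theta_j^*}-P_{ij}e^{\theta_i^*}\big),\qquad\tau_i=e^{\theta_i^*}\sum_{j\ne i}\mathbb EP_{ij}.
$$
Neither $\tilde\theta$ nor $J^*$ depends on $d$. Finally, let $\pi_i^*=e^{\theta_i^*}/\sum_ke^{\theta_k^*}$, and define $\Omega$ by $\Omega_{ij}=-P_{ji}\pi_j^*$ for $i\ne j$ and $\Omega_{ii}=\pi_i^*\sum_{j\ne i}P_{ij}$.

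## 3 Approximation Methodology

### 3.1 The stationarity equation and its residual

Put $w_i=\pi_i^*/\max_k\pi_k^*\in[e^{-\bar\kappa},1]$ and $H=d\,\Omega/\max_k\pi_k^*$. That is,
$$
H_{ij}=-dP_{ji}w_j\quad(i\ne j),\qquad H_{ii}=w_i\sum_{j\ne i}dP_{ij}.
$$
The off-diagonal entries of $H$ are nonpositive, and $\mathbf 1^\top H=0$. Moreover, $Hu=0$ holds exactly when the row vector $(w_iu_i)_{i\in[n]}$ is invariant under $P$.

Define
$$
\xi=-H\mathbf 1,\qquad D_i=\mathbb EH_{ii},\qquad\lambda=\lambda_{\min,\perp}(\mathbb EH).
$$
Then $J_i^*=\xi_i/D_i$. Our goal is to find a null vector of $H$ close to $\mathbf 1+J^*$. Substituting this candidate cancels the first-order term and leaves
$$
\big(H(\mathbf 1+J^*)\big)_i=\frac{(H_{ii}-D_i)\,\xi_i}{D_i}+\sum_{j\ne i}\frac{H_{ij}}{D_j}\,\xi_j. \tag{3.1}
$$
The first term is a product of two fluctuations, and the second averages many fluctuations. Lemma 2 shows that both are small.

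### 3.2 Moments of the linear term

Write $w(B)=\sum_{j\in B}w_j$. From the definition of $P$,
$$
\xi_i=\sum_{(B,c)}1(i\in B)\,\frac{w(B)1(c=i)-w_i}{f(B)}=:\sum_{l:\,i\in A_l}\xi_{il}, \tag{3.2}
$$
where $\xi_{il}$ collects the stages of comparison $l$. Each stage term has mean zero given the earlier stages. Hence the $\xi_{il}$ are centered, bounded by a constant, and independent across $l$. The stage terms are also uncorrelated. Conditioning on each $B$ therefore gives, with $V_i=\operatorname{Var}(\xi_i)$,
$$
D_i=\mathbb E\sum_{(B,c)}1(i\in B)\frac{w_i\,w(B\setminus\{i\})}{w(B)f(B)},\qquad
V_i=\mathbb E\sum_{(B,c)}1(i\in B)\frac{w_i\,w(B\setminus\{i\})}{f(B)^2}. \tag{3.3}
$$
It follows that
$$
w_iD_i\lesssim V_i\lesssim D_i\lesssim w_in^\dagger,\qquad D_i\ge\lambda/2. \tag{3.4}
$$
The first chain uses $w_i\le w(B)\le M$. For the last inequality, note that $\mathbb EH$ has zero row and column sums. Its quadratic form at $e_i-\mathbf 1/n$ therefore equals $D_i$, where $e_i$ is the $i$th coordinate vector.

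## 4 Theoretical Justifications

### 4.1 Uniform approximation and asymptotic normality with fixed comparisons

**Assumption 1.**

- (a) $\tau_ie^{-\theta_i^*}\asymp n^\dagger/d$ for all $i$. Equivalently, $D_i\asymp w_in^\dagger$.
- (b) $e^{3\bar\kappa}n^\ddagger\sqrt{n\log n}=o(n^\dagger)$.
- (c) $\lambda_{\min,\perp}(\mathbb E\Omega)\gtrsim e^{-\bar\kappa}n^\dagger/(dn)$.

All three conditions are hypotheses of Theorem 4.1 of FLWY. That theorem also assumes connectivity, $e^{2\bar\kappa}\log n=o(n)$, an upper bound on $\lambda_{\max}(\mathbb E\Omega)$, and $\|\Omega-\mathbb E\Omega\|=o_P(n^\dagger/(dn))$. We do not need to assume these.

**Theorem 1.** *Suppose that Assumption 1(a) holds, that $\lambda>0$, and that*
$$
\varepsilon_n:=\frac{\sqrt{(n^\ddagger+\log n)\log^3n}}{\lambda}=o\big(1/\sqrt{n^\dagger}\big). \tag{4.1}
$$
*Then w.h.p. $\hat\pi$ is unique and positive, and*
$$
\|\tilde\theta-\theta^*-J^*\|_\infty\lesssim\varepsilon_n .
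$$
*Assumptions 1(b) and 1(c) imply $\lambda>0$ and (4.1). In particular, (1.1) holds w.h.p. under Assumption 1.*

For the next result, let $\rho_i(\theta)$ be the value of $D_i/\sqrt{V_i}$ when (3.3) is evaluated under scores $\theta$, with the same $f$. Thus $\rho_i(\theta^*)=\operatorname{Var}(J_i^*)^{-1/2}$, which is the normalization of FLWY.

**Theorem 2.** *Under the conditions of Theorem 1, w.h.p.*
$$
\|\tilde\theta-\theta^*\|_\infty+\|J^*\|_\infty\lesssim e^{\bar\kappa/2}\sqrt{\log n/n^\dagger},
$$
*and $\|\tilde\theta-\theta^*\|_\infty/\|J^*\|_\infty\to1$ in probability. For every $i$, which may depend on $n$,*
$$
\rho_i(\theta)(\tilde\theta_i-\theta_i^*)\Rightarrow N(0,1),
$$
*where $\theta$ is either $\theta^*$ or any estimator with $\|\theta-\theta^*\|_\infty=o_P(1)$.*

This contains Theorem 4.2 of FLWY, whose rate has $e^{\bar\kappa}$ in place of $e^{\bar\kappa/2}$.

### 4.2 Uniform approximation and asymptotic normality for the PL model

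Now sample each $M$-subset of $[n]$ independently with probability $p$, and observe $L\ge1$ independent full rankings of each sampled set. Write $q=\binom{n-1}{M-1}p$.

**Assumption 2.** Assumption 1(a) holds with probability $1-o(1)$. In addition, $e^{4\bar\kappa}=o(n)$ and $q\gtrsim e^{6\bar\kappa}(\log n)^a$ for some constant $a>4$.

These are the conditions of Theorem 4.4 of FLWY, with their unspecified factor $\mathrm{poly}(\log n)$ made explicit.

**Theorem 3.** *Under Assumption 2, for any fixed $M\ge2$, all conclusions of Theorems 1 and 2 hold, with "w.h.p." replaced by "with probability $1-o(1)$". In particular, with probability $1-o(1)$, (1.1) holds and*
$$
\|\tilde\theta-\theta^*\|_\infty\lesssim e^{\bar\kappa/2}\sqrt{\log n/(qL)}.
$$

## 5 Conclusion and Discussion

The uniform approximation follows from a residual bound for one explicit vector. Randomness of the comparison graph is used only to check degrees and a spectral gap. We have reproved the approximation, rate and normality theorems of FLWY in both of their settings. We have not revisited their bootstrap theorem, which builds on these results.

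The powers of $\log n$ are not optimized. For pairwise comparisons on Erdős-Rényi graphs, the leave-one-out analysis of Gao et al. (2023) gives asymptotic normality at lower polylogarithmic degrees. It would be interesting to reach that range by a residual argument.

## A Proofs for Fixed Graph (Section 4.1)

We use one concentration result, Bernstein's inequality (Tropp, 2012, Theorem 1.4). Let $X_l$ be independent, centered, symmetric $k\times k$ matrices with $\|X_l\|\le R$ and $\|\sum_l\mathbb EX_l^2\|\le\sigma^2$. Scalars are the case $k=1$. Then, for $t>0$,
$$
\mathbb P\Big(\Big\|\sum_lX_l\Big\|\ge t\Big)\le2k\exp\Big(-\frac{t^2/2}{\sigma^2+Rt/3}\Big).
$$
When $k\le n$ and $R\lesssim1$, this gives, w.h.p.,
$$
\Big\|\sum_lX_l\Big\|\lesssim\sqrt{\sigma^2\log n}+\log n. \tag{A.1}
$$
We take union bounds over items and pairs without further comment.

Put $\eta=\sqrt{n^\ddagger\log n}+\log n$, so that $\varepsilon_n\asymp\eta\log n/\lambda$. Condition (4.1) implies
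$$
\sqrt{n^\dagger}\,\log^2n=o(\lambda). \tag{A.2}
$$

### A.1 Proof of Theorem 1

**Lemma 1.** *Let $n\ge3$. Let $H$ be any $n\times n$ matrix with nonpositive off-diagonal entries, $\mathbf 1^\top H=0$ and $\lambda_{\min,\perp}(H)\ge\gamma>0$. Suppose $v\in[\frac12,\frac32]^n$ satisfies*
$$
\epsilon:=\|Hv\|_\infty\log n/\gamma\le1.
$$
*Then $\ker H$ is one-dimensional and contains a vector $u$ with $\|u-v\|_\infty\le4\epsilon$.*

*Proof.* Put $r=\|Hv\|_\infty$. The range of $H$ lies in $\mathbf 1^\perp$, and $\|Hz\|_2\ge\gamma\|z\|_2$ on $\mathbf 1^\perp$. So $H$ is a bijection of $\mathbf 1^\perp$ and has rank $n-1$. Choose $z\perp\mathbf 1$ with $Hz=Hv$, and set $u=v-z$. Then $Hu=0$ and $\|z\|_2\le\sqrt n\,r/\gamma$.

Let $S_t=e^{-tH}$ for $t\ge0$. Since $S_tu=u$,
$$
u-v=(S_tv-v)-S_tz.
$$

For the first term, note that $S_t=e^{-t\alpha}e^{t(\alpha I-H)}$ has nonnegative entries, as one sees by taking $\alpha\ge\max_iH_{ii}$. Since $|Hv|\le2rv$, we get
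$$
\Big|\frac{\mathrm d}{\mathrm dt}S_tv\Big|=|S_tHv|\le2r\,S_tv,\qquad\text{hence}\qquad e^{-2rt}v\le S_tv\le e^{2rt}v.
$$

For the second term, $S_tz$ stays in $\mathbf 1^\perp$, so $\frac{\mathrm d}{\mathrm dt}\|S_tz\|_2^2\le-2\gamma\|S_tz\|_2^2$. Hence $\|S_tz\|_2\le e^{-\gamma t}\sqrt n\,r/\gamma$.

Taking $t=\log n/(2\gamma)$ gives $\|u-v\|_\infty\le\frac32(e^\epsilon-1)+r/\gamma\le4\epsilon$. ∎

**Lemma 2.** *Under Assumption 1(a) and (4.1), w.h.p.*
$$
|J_i^*|\lesssim\sqrt{\log n/D_i}\ \text{ for all }i,\qquad\|H(\mathbf 1+J^*)\|_\infty\lesssim\eta.
$$

*Proof.* By (3.4), $\operatorname{Var}(\xi_i)\lesssim D_i$. Also $\operatorname{Var}(H_{ii})\lesssim D_i$, because $H_{ii}$ is a sum over comparisons of independent, bounded, nonnegative terms. Since $D_i\ge\lambda/2\gg\log n$, (A.1) gives
$$
|\xi_i|+|H_{ii}-D_i|\lesssim\sqrt{D_i\log n}.
$$
This proves the bound on $J_i^*$. It also shows that the first term of (3.1) is $O(\log n)$.

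For the second term, fix $i$ and put $b_j=-H_{ij}/D_j=dP_{ji}w_j/D_j$ for $j\ne i$. These coefficients depend only on the outcomes of comparisons containing $i$. By Assumption 1(a), $0\le b_j\lesssim n_{ij}/n^\dagger$. Thus (2.1) gives, for every outcome,
$$
\sum_{j\ne i}b_j\lesssim1,\qquad\sum_{j\ne i}b_j^2\lesssim n^\ddagger/n^\dagger.
$$
Using (3.2), split
$$
\sum_{j\ne i}b_j\xi_j=\sum_{j\ne i}b_j\Big(\sum_{l:\,i,j\in A_l}\xi_{jl}\Big)+\sum_{l:\,i\notin A_l}\Big(\sum_{j\in A_l}b_j\xi_{jl}\Big).
$$

In the first sum, each bracket has at most $n^\ddagger$ independent, centered, bounded terms. By (A.1), all these brackets are $O(\eta)$. Since $\sum_jb_j\lesssim1$, the first sum is $O(\eta)$.

For the second sum, condition on the comparisons containing $i$, which fixes the $b_j$. The brackets are then independent, centered and bounded. Their total variance is at most a constant times
$$
\sum_{l:\,i\notin A_l}\sum_{j\in A_l}b_j^2\le n^\dagger\sum_{j\ne i}b_j^2\lesssim n^\ddagger.
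$$
By (A.1), the second sum is also $O(\eta)$. ∎

We now prove the theorem.

*Spectral gap.* The symmetric part of $H-\mathbb EH$ is a sum of independent centered matrices $X_l$. Each $X_l$ has bounded entries and is supported on $A_l\times A_l$. Hence $\sum_l\mathbb EX_l^2\preceq Cn^\dagger I$ for a constant $C$. By (A.1) and (A.2), w.h.p. $\lambda_{\min,\perp}(H)\ge\lambda/2$. (For constant $\bar\kappa$, the hypotheses of FLWY already give this bound with probability $1-o(1)$. Their theorem therefore needs only the scalar case of (A.1).)

*Expansion.* Lemma 2 gives $\|J^*\|_\infty^2\lesssim\log n/\lambda\le\varepsilon_n=o(1)$. Apply Lemma 1 with $v=\mathbf 1+J^*$ and $\gamma=\lambda/2$. It shows that $\ker H$ is spanned by a vector $u$ with $u_i=1+J_i^*+O(\varepsilon_n)$, uniformly in $i$. So $\hat\pi$ is unique and positive, with $\hat\pi_i\propto w_iu_i$. Since $\log u_i=J_i^*+O(\varepsilon_n)$ and $\mathbf 1^\top\theta^*=0$,
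$$
\tilde\theta_i-\theta_i^*=\log u_i-\frac1n\sum_k\log u_k=J_i^*-\frac1n\sum_kJ_k^*+O(\varepsilon_n).
$$
By (2.1) and (3.4),
$$
\lambda\sum_kJ_k^*=\sum_l\Big(\sum_{k\in A_l}\frac{\lambda}{D_k}\xi_{kl}\Big)
$$
is a sum of at most $n^2n^\ddagger$ independent, centered, bounded terms. It is $O(n\eta)$ by (A.1). The average of the $J_k^*$ is therefore $O(\eta/\lambda)=O(\varepsilon_n)$, which proves the remainder bound.

*Verification of (4.1) under Assumption 1.* Since $\max_k\pi_k^*\le e^{\bar\kappa}/n$, part (c) gives $\lambda\gtrsim e^{-2\bar\kappa}n^\dagger$. Part (b) and $n^\dagger\le nn^\ddagger$ give $e^{\bar\kappa}\lesssim n^{1/6}$. Therefore, using (b) once more,
$$
n^\dagger\varepsilon_n^2\lesssim\frac{e^{4\bar\kappa}n^\ddagger\log^4n}{n^\dagger}\lesssim\frac{e^{3\bar\kappa}n^\ddagger\,n^{1/6}\log^4n}{n^\dagger}\to0.\qquad∎
$$

### A.2 Proof of Theorem 2

The rate follows from Theorem 1, Lemma 2 and $D_i\gtrsim e^{-\bar\kappa}n^\dagger$.

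By (3.4) and (A.2),
$$
V_i\gtrsim w_iD_i\gtrsim D_i^2/n^\dagger\gtrsim\lambda^2/n^\dagger\to\infty.
$$
The summands of $\xi_i$ are bounded, so Lindeberg's central limit theorem gives $\rho_i(\theta^*)J_i^*=\xi_i/\sqrt{V_i}\Rightarrow N(0,1)$. The same display gives $\rho_i(\theta^*)\lesssim\sqrt{n^\dagger}$. Hence the remainder $\delta=\tilde\theta-\theta^*-J^*$ satisfies $\rho_i(\theta^*)\|\delta\|_\infty=o_P(1)$, which proves normality for $\theta=\theta^*$.

The normal limit has no atom at zero, so
$$
\frac{\|\delta\|_\infty}{\|J^*\|_\infty}\le\frac{\rho_1(\theta^*)\|\delta\|_\infty}{|\rho_1(\theta^*)J_1^*|}=o_P(1).
$$
This proves the claim about the ratio of norms.

Finally, let $h=\|\theta-\theta^*\|_\infty$. The ratio $D_i/\sqrt{V_i}$ is unchanged by rescaling $w$, so we may compute it with $w_j=e^{\theta_j}$. Expand the expectations in (3.3) over the outcomes of each comparison. Apart from $f$, every nonzero term is a product of $O(M)$ factors of the form $w(S)^{\pm1}$. Each factor changes by a multiple in $[e^{-h},e^h]$ when $\theta^*$ is replaced by $\theta$. All terms are nonnegative, so $\rho_i(\theta)/\rho_i(\theta^*)=e^{O(h)}$. Slutsky's theorem completes the proof. ∎

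## B Proofs for the PL Model with Random Graph (Section 4.2)

### B.1 Proof of Theorem 3

Theorems 1 and 2 already allow full rankings, so we only need to check (4.1) for the sampled graph.

*Degrees.* The number of sampled sets containing a given item is binomial with mean $q$. For a given pair, it is binomial with mean $(M-1)q/(n-1)$. By (A.1), w.h.p.
$$
n^\dagger\asymp Lq,\qquad n^\ddagger\lesssim L(q/n+\log n).
$$

*Gap of the graph.* For an $M$-set $A$, let $K_A$ be the symmetric matrix with $z^\top K_Az=\sum_{\{i,j\}\subseteq A}(z_i-z_j)^2$. Then $K_A^2=MK_A$. Let $K$ be the sum of $K_A$ over the sampled sets. Its mean over the sampling is
$$
\bar K=\frac{(M-1)q}{n-1}\,(nI-\mathbf 1\mathbf 1^\top).
$$
Applying (A.1) with $\sigma^2=M\|\bar K\|\asymp q$ gives $\|K-\bar K\|=o(q)$. Thus $\lambda_{\min,\perp}(K)\gtrsim q$ w.h.p.

*Gap of $\mathbb EH$.* Condition on a graph that has these properties and satisfies Assumption 1(a). For $i\ne j$,
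$$
-\mathbb EH_{ij}=\mathbb E\sum_{(B,c)}1(i,j\in B)\frac{w_iw_j}{w(B)f(B)},
$$
so $\mathbb EH$ is symmetric. A full ranking of a set containing $i$ and $j$ contributes to $P_{ji}$ exactly when $i$ precedes $j$. This has probability $w_i/(w_i+w_j)$, by conditioning on the first stage at which one of the two wins. Hence
$$
-\mathbb EH_{ij}\gtrsim n_{ij}\frac{w_iw_j}{w_i+w_j}\ge\frac12e^{-\bar\kappa}n_{ij}.
$$
Since $\mathbb EH$ is symmetric with zero row sums,
$$
z^\top(\mathbb EH)z=\sum_{i<j}(-\mathbb EH_{ij})(z_i-z_j)^2\gtrsim e^{-\bar\kappa}L\,z^\top Kz.
$$
Therefore $\lambda\gtrsim e^{-\bar\kappa}Lq$.

Combining these bounds with Assumption 2 gives
$$
n^\dagger\varepsilon_n^2\lesssim e^{2\bar\kappa}\Big(\frac{\log^3n}{n}+\frac{\log^4n}{q}\Big)\to0.
$$
So Theorems 1 and 2 apply along every sequence of graphs with the properties above. Such graphs have probability $1-o(1)$, and averaging over the graph completes the proof. ∎
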